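# Bounded growth traits with analytic or ordered dependence are identifiable from the mean logistic curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a robust harvesting model of Yoshioka, fish share an initial body weight but differ in the growth rate and maximum body weight of a logistic curve. The law of these traits is calibrated by fitting the mean body weight, whereas the Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation depends on the whole law. This paper asks whether the mean curve determines that law. The traits are assumed to range over a compact set on which rates are positive and maximum weights exceed the initial weight. We prove that the mean curve distinguishes all finite mixtures of groups in which the conditional moments of the maximum weight are analytic functions of the rate. The law of the rate is arbitrary and the number of groups is unknown. In particular, independent traits with two arbitrary marginals are identifiable. The proof combines the Müntz theorem for prime exponents with a dimension count on a multiplicative lattice. The mean curve also distinguishes all laws in which the maximum weight is a measurable function of the rate. Identifiability fails for unbounded rates, even under independence. Finally, least-squares fitting recovers the Hamiltonian in the large-sample limit when the population has a bounded number of groups with independent traits in a known rectangle.

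**Keywords**

Heterogeneity; logistic growth; identifiability; Müntz theorem; Hamilton–Jacobi–Bellman–Isaacs equation

# 1. Introduction

## 1.1 Research background

Individual differences in growth are often modeled by randomizing the parameters of a growth curve (e.g., [1–3]). Yoshioka [1] built a harvesting problem on such a model. The growth rate $r$ and the maximum body weight $K$ both increase with a latent variable, and a manager guards against distortions of its probability density. In the application to *Plecoglossus altivelis altivelis*, the heterogeneity was estimated by fitting the theoretical **mean** body weight to catch data.

It is not evident that this can succeed. A mean curve is one function of time, while the unknown is a probability measure in the plane. In the later model [4], body weight is proportional to $K$, so the mean curve reveals nothing about $K$ beyond its expectation. The size distribution was therefore taken from separate surveys. Browning et al. [5] studied identifiability for the random logistic model computationally, using parametric laws and several moments of the data.

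The question also belongs to the theory of mixtures [6], because a mean logistic curve is a location–scale mixture of sigmoids with scale $1/r$. Finite combinations of sigmoids are identifiable [7]. The closest result that we know is [8], which proves identifiability of multivariate logistic mixtures with compactly supported locations and **finitely many scales**, under a condition on their shape parameters. It also shows that the restriction on locations cannot be dropped. Without support restrictions, continuous superpositions of sigmoids have a large null space [9]. For Gaussian kernels, Bruni and Koch [10] identified mixtures whose mean and variance are functions of a latent variable, and indicated some non-Gaussian extensions. Infinite Gaussian location–scale mixtures are studied further in [11].

A continuum of rates creates a specific difficulty. A fish with rate $r$ contributes the exponentials $e^{-rt},e^{-2rt},\dots$ to the mean. The contributions of different fish then overlap, and the number of overlapping terms grows without bound.

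## 1.2 Research objective and contribution

The objective of this study is to prove identifiability without restricting the law of the growth rate beyond its range. Throughout, the initial weight $x$ is common to all fish, and $(r,K)$ has compact support in $(0,\infty)\times(x,\infty)$.

The main result, **Proposition 2**, states that the mean curve distinguishes any two laws with analytic dependence in the sense of **Definition 1**. This class contains independent traits, analytic regressions of $K$ on $r$ with arbitrary bounded errors, and all finite mixtures of these. Neither the number of components nor the form of the dependence needs to be known. For the univariate logistic kernel, this extends the finite-scale result of [8] to arbitrary compactly supported laws of the scale.

Two further results need no analyticity. If each rate is associated with at most $n$ maximum weights, the first $n$ moment curves identify the law within that class (**Proposition 3**). The case $n=1$ covers the ordered model of [1]. A law with finitely many rates is identified by its mean curve among all compactly supported laws (**Proposition 4**).

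The proof of the main result adapts two classical ideas. Isolating terms of a Dirichlet series by large primes goes back at least to Ostrowski [12]. Obtaining linear dependence by comparing a large lattice box with its boundary is Tamari's argument for amenable groups [13]. We apply them to dilates of measures, regarded as vectors over a field of meromorphic functions. To our knowledge, the resulting identifiability statement is new.

**Section 2** presents the model and **Section 3** the identifiability results. **Section 4** applies them to the calibration of the harvesting problem, and **Section 5** concludes. All proofs are in **Appendix A**.

# 2. Mathematical model

## 2.1 Growth dynamics

Fix $x>0$ and set $\mathcal O=(0,\infty)\times(x,\infty)$. A fish with traits $(r,K)\in\mathcal O$ has body weight

$$X_t(r,K)=\frac{K}{1+Ae^{-rt}},\qquad A=\frac Kx-1>0. \tag{1}$$

A *heterogeneity law* is a Borel probability measure $P$ with compact support in $\mathcal O$. Its mean curve is

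$$\bar X_t^P=\int X_t\,dP. \tag{2}$$

In [1], $P$ is the image of a density $p(u)$ on $[0,1]$ under $u\mapsto(r(u),K(u))$, where both functions are strictly increasing. Our setting includes this model when $K(0)>x$.

We fix a terminal time $T>0$ and an infinite set $\mathbb T\subset[0,T]$ of observation times, such as a harvesting season. The curve (2) is real analytic on $\mathbb R$, so its values on $\mathbb T$ determine $x=\bar X_0^P$. There is thus no loss in regarding $x$ as known.

## 2.2 HJBI equation

The heterogeneity enters the HJBI equation of [1, Eq. (32)] through the Hamiltonian

$$H_P(t,z)=-\mu\ln\int\exp\left(-\frac{\alpha^2X_t}{4\mu(\gamma+z)}\right)dP,\qquad z\ge0. \tag{3}$$

Here $\alpha,\gamma,\mu>0$ weight the utility, the harvesting cost and the penalty on distortions. The feedback harvesting rate proposed in [1] is $-\partial_zH_P$, evaluated at the marginal value of the population.

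In the limit $\mu\to\infty$ of no uncertainty, (3) depends on $P$ only through the mean curve. For finite $\mu$, it retains all of $P$.

***Proposition 1***

*Let $P,Q$ be heterogeneity laws. If $H_P(t,z)=H_Q(t,z)$ for all $t\in\mathbb T$ and $z\ge0$, then $P=Q$.*

Hence, within any class of laws, the mean curve determines the Hamiltonian if and only if it determines the heterogeneity.

## 2.3 Dependence between the traits

***Definition 1***

*An analytic kernel on an open interval $I\subset(0,\infty)$ is a family $\kappa(r,\cdot)$, $r\in I$, of finite non-negative measures on one compact subset of $(x,\infty)$, such that $r\mapsto\int K^k\kappa(r,dK)$ is real analytic on $I$ for every integer $k\ge1$. We denote by $\mathcal A$ the vector space of signed measures*

$$\nu(dr,dK)=\sum_{i=1}^N w_i(dr)\,\kappa_i(r,dK). \tag{4}$$

*Here $N$ is any positive integer, $w_i$ is any finite signed measure carried by a compact interval $J_i$, and $\kappa_i$ is an analytic kernel on an open interval $I_i\supset J_i$. A heterogeneity law in $\mathcal A$ has analytic dependence.*

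An analytic kernel is weakly continuous by polynomial approximation, so (4) is well defined. The following heterogeneity laws belong to $\mathcal A$.

1. Laws under which $r$ and $K$ are independent. The kernel is then constant.
2. Laws with continuous marginals joined by a copula with polynomial density.
3. Laws with $K=\psi(r,\varepsilon)$, where $\varepsilon$ is a bounded random vector independent of $r$. Here $r$ lies in a compact interval $J$, and $\psi>x$ is real analytic near $J\times\operatorname{supp}\varepsilon$.
4. The ordered laws of [1] with any density $p$, provided that $K$ is an analytic function of $r$ near $[r(0),r(1)]$.
5. Finite mixtures of the above, such as a stock composed of wild and released fish.

***Definition 2***

*For $n\ge1$, $\mathcal G_n$ is the set of heterogeneity laws carried by the union of the graphs of $n$ Borel functions $K=\psi_j(r)$.*

Every ordered law of [1] with $K(0)>x$ belongs to $\mathcal G_1$. A mixture of $n$ such laws belongs to $\mathcal G_n$.

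# 3. Mathematical analysis

## 3.1 Dilation identity

Let $\nu$ be a finite signed measure with compact support in $\mathcal O$. We call $\nu$ *null* if $\int X_t\,d\nu=0$ for all $t\in\mathbb T$. Define signed measures on $(0,\infty)$ by

$$M_k(B)=\int_{\{r\in B\}}K(-A)^k\,d\nu,\qquad k\ge1. \tag{5}$$

***Lemma 1***

*If $\nu$ is null, then for every bounded Borel set $B\subset(0,\infty)$,*

$$\sum_{k\ge1}M_k(B/k)=0. \tag{6}$$

*Only finitely many terms of this sum are nonzero.*

***Lemma 2***

*Let $\kappa$ be a finite signed measure with compact support in $(x,\infty)$. If $\int KA^q\,d\kappa=0$ for all sufficiently large primes $q$, then $\kappa=0$.*

***Lemma 3***

*A null measure carried by finitely many values of $r$ is zero.*

**Lemma 3** is the univariate logistic case of the finite-scale result in [8]. We give a short proof from the first two lemmas.

## 3.2 Analytic dependence

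We now state the main result.

***Proposition 2***

*The only null measure in $\mathcal A$ is zero. In particular, two heterogeneity laws with analytic dependence coincide whenever their mean curves agree on $\mathbb T$.*

With finitely many rates, a large prime isolates a single term in (6). With a continuum of rates this generally fails, so the proof counts dimensions instead. Consider the dilates of the measures $M_k$ by products of $d$ suitable primes with exponents in $[-n,n]$, restricted to a fixed small interval. Identity (6) forces them to span a space of dimension $O(n^{d-2})$. If some $M_k$ has infinite support, however, at least a constant times $n^{d-1}$ of them are independent.

***Remark 1*** The signed form of **Proposition 2** applies directly to logistic mixtures. Let $Y=\tau+\Lambda/r$, where $\tau,r,\Lambda$ are independent and $\Lambda$ is standard logistic. Suppose that $\tau$ and $r$ have compact supports in $\mathbb R$ and $(0,\infty)$, respectively. Put $K=x(1+e^{r\tau})$, and let $\nu$ be the law of $(r,K)$ weighted by $1/K$. Then $\nu\in\mathcal A$, and the distribution function of $Y$ is $\int X_t\,d\nu$. Within this model, the law of $Y$ therefore determines the laws of both $\tau$ and $r$.

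## 3.3 Ordered traits and finitely many rates

The next result requires neither monotonicity nor continuity. It uses the expansions of (1) at both $t=+\infty$ and $t=-\infty$.

***Proposition 3***

*Let $P,Q\in\mathcal G_n$. If $\int X_t^j\,dP=\int X_t^j\,dQ$ for $j=1,\dots,n$ and all $t\in\mathbb T$, then $P=Q$.*

Thus the mean curve identifies one ordered cohort, and the mean and variance curves identify the joint law of a mixture of two.

**Propositions 2** and **3** compare two laws from the same class. In the following case, no structure is required of the competing law.

***Proposition 4***

*Let $P,Q$ be heterogeneity laws whose mean curves agree on $\mathbb T$. If $r$ takes finitely many values under $P$, then $Q=P$.*

In particular, a heterogeneity law has a mean curve of the form (1) only if it is a point mass.

## 3.4 Role of the assumptions

The upper bound on the growth rate cannot be removed from **Proposition 2**.

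***Proposition 5***

*Let $\kappa_1,\kappa_2$ be any probability measures with compact supports in $(x,3x/2)$ and equal means. There exist probability measures $w_1,w_2$ on $[1,\infty)$ such that $w_1\otimes\kappa_1$ and $w_2\otimes\kappa_2$ have the same mean curve for all $t\ge0$.*

***Remark 2*** The shape of the growth curve also matters. Consider the von Bertalanffy curve

$$\bigl(K^{1/3}(1-e^{-rt})+x^{1/3}e^{-rt}\bigr)^3$$

with a common rate. Its mean depends on the law of $K$ only through the expectations of $K^{1/3}$, $K^{2/3}$ and $K$, so that law is not identifiable. The expansion in $e^{-rt}$ terminates, and the large primes used in **Lemma 2** are absent.

# 4. Application

## 4.1 Fitted models for the Hii River

The models fitted in [1] have a common rate and a uniformly distributed maximum weight. Their reported parameters are listed in **Table 1**.

**Table 1.** Parameter values reported in [1].

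| Year | $x$ (g) | $r$ (1/day) | Range of $K$ (g) |
|---|---|---|---|
| 2021 | 6.8 | 0.040 | $[8,205]$ |
| 2022 | 12.8 | 0.027 | $[53,149]$ |

Both satisfy $\min K>x$, so **Proposition 4** applies. No other heterogeneity law reproduces either mean curve exactly on any interval of the harvesting season, even if it has a random rate or a non-uniform maximum weight. The same holds for the beta-distributed variants in [1]. This concerns exact curves and does not quantify the precision attainable from the 40 and 59 observations used there.

## 4.2 Calibration of the HJBI equation

**Proposition 2** justifies the least-squares criterion of [1] for a much larger, infinite-dimensional model. Fix a compact rectangle $D\subset\mathcal O$ and an integer $N$. Let $\mathcal C$ be the set of mixtures of at most $N$ product laws on $D$.

Suppose that the traits of the caught fish are independent with common law $P\in\mathcal C$. Suppose also that the catch times $t_i\in[0,T]$ are independent and identically distributed, independent of the traits, and have a law with infinite support. Only $t_i$ and the weight $Y_i$ at that time are recorded. Let $P_n$ minimize

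$$\mathcal L_n(Q)=\frac1n\sum_{i=1}^n\bigl(Y_i-\bar X_{t_i}^Q\bigr)^2\quad\text{over }Q\in\mathcal C. \tag{7}$$

***Proposition 6***

*Minimizers of (7) exist. Almost surely, every sequence of minimizers converges weakly to $P$, and*

$$H_{P_n}\to H_P,\qquad \partial_zH_{P_n}\to\partial_zH_P\qquad\text{uniformly on }[0,T]\times[0,\infty).$$

*Consider any grid satisfying the stability condition [1, Eq. (45)], with $K(1)$ replaced by $\max_DK$. The finite difference solutions [1, Eq. (44)] computed from $P_n$ and from $P$ differ by at most $T\sup|H_{P_n}-H_P|$.*

# 5. Conclusions

For logistic growth from a common initial weight, with traits in a compact subset of $\mathcal O$, the mean curve determines the joint law of the traits within the class of analytic dependence and within the class $\mathcal G_1$. In both classes it consequently determines the robust Hamiltonian for every level of uncertainty aversion.

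Apart from **Proposition 4**, no identifiability among arbitrary joint laws is claimed. The proof of **Proposition 2** is not quantitative, so **Proposition 6** has no convergence rate. We have also not determined whether the mean curve alone identifies mixtures of several ordered cohorts whose trait curves are not analytic.

# Appendix A: Proofs of propositions and lemmas

***Proof of Proposition 1***

For $t\in\mathbb T$, the Laplace transforms of $X_t$ under $P$ and $Q$ agree on an interval. Hence $X_t$ has the same law under both. Put $\nu=P-Q$ and $\xi=1/x-1/K>0$. Since $1/x-1/X_t=\xi(1-e^{-rt})$,

$$\int \xi^j(1-e^{-rt})^j\,d\nu=0,\qquad j\ge1,\quad t\in\mathbb T.$$

The left-hand side is entire in $t$, so it vanishes identically. Every Taylor coefficient of $(1-e^{-v})^j$ of order at least $j$ is nonzero, because those of $(e^v-1)^j$ are positive. Therefore $\int(\xi r)^jr^l\,d\nu=0$ for all $j\ge1$ and $l\ge0$. The functions $\xi r$ and $r$ separate the points of $\mathcal O$. The Stone–Weierstrass theorem gives $\xi r\,\nu=0$, and thus $\nu=0$. □

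***Proof of Lemma 1***

Let $r_{\min}$ and $r_{\max}$ be positive bounds for the rates in $\operatorname{supp}\nu$. The function $\int X_t\,d\nu$ is holomorphic for $|\operatorname{Im}t|<\pi/r_{\max}$. It vanishes identically because $\mathbb T$ has an accumulation point.

Choose $t_0$ such that $Ae^{-rt_0}\le1/2$ on $\operatorname{supp}\nu$. Let $M(B)$ denote the left-hand side of (6). Its terms vanish when $kr_{\min}>\sup B$, and $\int e^{-\eta t_0}|M|(d\eta)<\infty$. The geometric series gives

$$0=\int K\,d\nu+\int_{(0,\infty)}e^{-\eta t}M(d\eta),\qquad t\ge t_0.$$

Uniqueness of the Laplace transform yields $M=0$. □

***Proof of Lemma 2***

The Müntz theorem [14, Chapter 4] states the following. If $k_1<k_2<\cdots$ are positive integers with $\sum1/k_i=\infty$, then $1,A^{k_1},A^{k_2},\dots$ span a dense subspace of $C[0,b]$ for every $b>0$. It follows that the powers without the constant span a dense subspace of the functions vanishing at $0$.

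The reciprocals of the primes have a divergent sum. Hence the image of $K\kappa$ under $K\mapsto A$ annihilates every continuous function vanishing at $0$. This image has no mass at $0$, so it is zero, and $\kappa=0$. □

***Proof of Lemma 3***

Suppose that $\nu\ne0$. Let $r_1<\dots<r_s$ be the rates on which its restriction is nonzero. Apply (6) to $B=\{qr_1\}$ with $q$ prime. The $k$th term vanishes unless $q/k=r_j/r_1$ for some $j$.

If $j>1$, then $k<q$, so the fraction $q/k$ is in lowest terms. For each such $j$, at most one prime $q$ can therefore occur. For all large primes only $k=q$ remains, and $M_q(\{r_1\})=0$. By **Lemma 2**, the restriction of $\nu$ to $r=r_1$ is zero, a contradiction. □

***Proof of Proposition 2***

Let $\nu$ of the form (4) be null. Then

$$M_k=\sum_{i=1}^Nf_{k,i}\,w_i,\qquad f_{k,i}(r)=\int K(-A)^k\,\kappa_i(r,dK). \tag{8}$$

Each $f_{k,i}$ is real analytic on $I_i$, since $K(-A)^k$ is a polynomial in $K$ without constant term.

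Choose $\theta>1$ such that $[\theta^{-2}\min J_i,\ \theta^2\max J_i]\subset I_i$ for every $i$, and put $U=[\theta^{-1},\theta]$. If $rU$ meets $J_i$, then $rU\subset I_i$. Choose $0<a<b$ such that $rU$ meets no $J_i$ when $r\notin[a,b]$, and such that $L=b/a\ge3$.

**Step 1: Selection of finitely many primes.** Consider a non-empty set $S\subset\{1,\dots,N\}$ for which the interval $I_S=\bigcap_{i\in S}I_i$ is non-empty. Let $\mathbb F_S$ be the field of fractions of the real analytic functions on $I_S$. Let $E_S\subset\mathbb F_S^{\,S}$ be the span of the vectors $f_k^S=(f_{k,i})_{i\in S}$, $k\ge1$.

We claim that, for every $q_0$, the vectors $f_q^S$ with $q>q_0$ prime already span $E_S$. It suffices to show that a vector $(c_i)_{i\in S}$ annihilating these vectors annihilates every $f_k^S$. After clearing denominators, the $c_i$ are analytic. For each $r\in I_S$, **Lemma 2** then gives $\sum_{i\in S}c_i(r)\kappa_i(r,\cdot)=0$, which proves the claim.

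Start with any prime $q_1>L$. If the primes chosen so far fail to span some $E_S$, the claim supplies an arbitrarily large prime that increases their span in that space. There are finitely many spaces $E_S$, each of dimension at most $N$, so the process terminates. We obtain a set $\Pi=\{q_1,\dots,q_m\}$ of primes such that

$$q_1>L,\qquad q_{j+1}>Lq_j,\qquad \{f_q^S:q\in\Pi\}\text{ spans }E_S\text{ for every }S. \tag{9}$$

**Step 2: A vector space of measures.** Let $\mathcal R$ be the ring of functions on $U$ that extend analytically to a neighborhood of $U$. It is an integral domain, and each nonzero element has finitely many zeros. Denote its field of fractions by $\mathbb F$.

The finite signed measures on $U$ form an $\mathcal R$-module $\mathcal M$. We regard them as elements of the $\mathbb F$-vector space $\mathbb F\otimes_{\mathcal R}\mathcal M$. Concretely, measures $\sigma_1,\dots,\sigma_s$ are linearly dependent in this space exactly when $\sum c_j\sigma_j=0$ as a measure for some $c_j\in\mathcal R$, not all zero.

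For $r>0$, define

$$M_{k,r}(B)=M_k(rB)\quad(B\subset U),\qquad V_r=\operatorname{span}_{\mathbb F}\{M_{k,r}:k\ge1\}.$$

Then $V_r=0$ for $r\notin[a,b]$. Furthermore,

$$V_r=\operatorname{span}_{\mathbb F}\{M_{q,r}:q\in\Pi\},\qquad\text{so that }\dim V_r\le m. \tag{10}$$

To see this, let $S=\{i:rU\cap J_i\ne\emptyset\}$. If $S$ is empty, then $V_r=0$. Otherwise $rU\subset I_S$. By (9), for each $k$ there is an identity $c_0f_k^S=\sum_{q\in\Pi}c_qf_q^S$ with coefficients analytic on $I_S$ and $c_0\not\equiv0$. By (8),

$$c_0(r\,\cdot)M_{k,r}=\sum_{q\in\Pi}c_q(r\,\cdot)M_{q,r}.$$

The function $c_0(r\,\cdot)$ is a nonzero element of $\mathcal R$, so (10) follows.

Now let $r\in[a,b]$ and $q\in\Pi$. Applying (6) to the sets $qrB$ with $B\subset U$ gives $\sum_kM_{k,\,rq/k}=0$. The term $k=q$ is $M_{q,r}$. The terms with $k>Lq$ vanish because $rq/k<a$. Hence, by (10),

$$V_r\subset\sum_{q\in\Pi}\ \sum_{\substack{1\le k\le Lq\\k\ne q}}V_{rq/k},\qquad r\in[a,b]. \tag{11}$$

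**Step 3: Upper bound on a dimension.** Let $\pi_1=2,\ \pi_2=3,\ \dots,\ \pi_d$ be all the primes not exceeding $Lq_m$, so that $d\ge2$. Let $\Gamma$ be the multiplicative group that they generate, and set

$$\Gamma_n=\{\pi_1^{e_1}\cdots\pi_d^{e_d}:e_i\in\mathbb Z,\ |e_i|\le n\},\qquad W_n=\sum_{g\in\Gamma_n}V_g.$$

Fix an integer $C>\log_2(Lq_m)$. Every positive integer $k\le Lq_m$ has fewer than $C$ prime factors, counted with multiplicity. Define a homomorphism $\ell:\Gamma\to\mathbb Z$ by $\ell(q_j)=C^j$, and $\ell(\pi_i)=-1$ for $\pi_i\notin\Pi$. We claim that

$$\ell(k)<\ell(q_j)\qquad\text{for }1\le k\le Lq_j,\ k\ne q_j. \tag{12}$$

If $q_j$ divides $k$, then $2\le k/q_j\le L<q_1$. Thus $k/q_j$ has no prime factor in $\Pi$, and $\ell(k/q_j)<0$. If $q_j$ does not divide $k$, then by (9) no $q_i$ with $i\ge j$ divides $k$. Each prime factor of $k$ then contributes at most $C^{j-1}$, so $\ell(k)<C^j$. This proves (12).

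Call $g\in\Gamma_n$ *marginal* if one of its exponents satisfies $|e_i|>n-C$. Suppose that $g\in\Gamma_n\cap[a,b]$ is not marginal. Every index $gq/k$ in (11) then lies in $\Gamma_n$, and $\ell(gq/k)>\ell(g)$ by (12). Downward induction on $\ell$ over the finite set $\Gamma_n$ shows that $W_n$ is the sum of the spaces $V_g$ with $g$ marginal and $g\in[a,b]$.

There are $O(n^{d-2})$ such elements. Indeed, the index and value of a marginal exponent can be chosen in $O(1)$ ways. Once $d-2$ further exponents are chosen, the condition $g\in[a,b]$ leaves at most $1+\log_2L$ values for the last one. By (10),

$$\dim W_n=O(n^{d-2}). \tag{13}$$

**Step 4: Every $M_k$ has finite support.** Suppose that some $M_k$ has infinite support. This support is compact, so it has a smallest accumulation point $\rho$. Put

$$G_n=\Gamma_n\cap(\rho/\theta,\ \rho\theta).$$

For $g\in G_n$, the point $\rho/g$ lies in the interior of $U$ and is the smallest accumulation point of $\operatorname{supp}M_{k,g}$.

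The measures $M_{k,g}$, $g\in G_n$, are linearly independent over $\mathbb F$. Suppose to the contrary that $\sum_gc_gM_{k,g}=0$ with $c_g\in\mathcal R$ not all zero. Let $g_*$ be the largest element with $c_{g_*}\ne0$. Every other contributing $g$ satisfies $\rho/g>\rho/g_*$, so its term has finite support in a small neighborhood of $\rho/g_*$. The same must then hold for $c_{g_*}M_{k,g_*}$. Since $c_{g_*}$ has finitely many zeros, it also holds for $M_{k,g_*}$. This contradicts the definition of $\rho$. Therefore

$$\dim W_n\ge\#G_n. \tag{14}$$

It remains to count $G_n$. Since $\ln3/\ln2$ is irrational, there is an integer $R$ such that any $R$ consecutive multiples of $\ln3$, taken modulo $\ln2$, meet every open interval of length $2\ln\theta$.

Fix $\delta\in(0,1)$. Choose integers $e_3,\dots,e_d\in[-\delta n,\delta n]$ freely, and choose a block of $R$ consecutive integers in the same interval. Some $e_2$ in this block and some integer $e_1$ then give

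$$\Bigl|\sum_{i=1}^de_i\ln\pi_i-\ln\rho\Bigr|<\ln\theta.$$

This inequality implies $|e_1|\ln2\le\delta n\sum_{i\ge2}\ln\pi_i+|\ln\rho|+\ln\theta$. Thus $|e_1|\le n$ if $\delta$ is small enough and $n$ is large. Disjoint blocks and different choices of $e_3,\dots,e_d$ give different elements of $G_n$, by unique factorization. Hence $\#G_n\ge cn^{d-1}$ for some $c>0$ and all large $n$. This contradicts (13) and (14).

**Step 5: Conclusion.** For each non-empty $S$ with $J_S=\bigcap_{i\in S}J_i\ne\emptyset$, put $s=\dim E_S$. By (9), the matrix with rows $f_q^S$, $q\in\Pi$, has an $s\times s$ minor that is not identically zero (the constant $1$ if $s=0$). This minor has finitely many zeros in the compact set $J_S$. All minors of order $s+1$ formed from the rows $f_k^S$ vanish identically. At every other point $r\in J_S$, each $f_k^S(r)$ is therefore a real linear combination of the $f_q^S(r)$, $q\in\Pi$.

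Let $Z$ consist of all these zeros together with the supports of $M_q$, $q\in\Pi$. By Step 4, $Z$ is finite. Write $w_i=h_iw$, where $w=\sum_i|w_i|$ and $h_i=0$ outside $J_i$, and put $S(r)=\{i:r\in J_i\}$. By (8), for $w$-almost every $r\notin Z$,

$$\sum_{i\in S(r)}h_i(r)f_{k,i}(r)=0$$

for $k\in\Pi$, and hence for all $k\ge1$. **Lemma 2** gives $\sum_{i\in S(r)}h_i(r)\kappa_i(r,\cdot)=0$ for these $r$. Thus $\nu$ is carried by the finitely many rates in $Z$, and **Lemma 3** gives $\nu=0$.

The second assertion follows by taking $\nu$ to be the difference of the two laws. □

***Proof of Proposition 3***

Suppose that $\nu=P-Q\ne0$, and let $\rho$ be the smallest rate in its support. By analyticity, $\int X_t^j\,d\nu=0$ for all real $t$ and $1\le j\le n$. For large positive and large negative $t$, respectively,

$$X_t^j=\sum_{k\ge0}\binom{-j}{k}K^jA^ke^{-krt},\qquad X_t^j=\sum_{k\ge0}\binom{-j}{k}K^jA^{-j-k}e^{(j+k)rt}. \tag{15}$$

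Both series converge absolutely and uniformly on $\operatorname{supp}\nu$. As in **Lemma 1**, integrating either series gives the Laplace transform of a signed measure on the exponents, and this measure must vanish.

In the first series, only $k=1$ contributes exponents in $(0,2\rho)$. In the second, only $k=0$ contributes exponents below $(j+1)\rho$. Therefore the $r$-marginals of $K^jA\,\nu$ and $K^jA^{-j}\nu$ vanish on

$$E=\bigl(0,(1+1/n)\rho\bigr)$$

for $1\le j\le n$. Since $K=x(1+A)$, these $2n$ weight functions have the same linear span as $KA^k$, $k=\pm1,\dots,\pm n$.

Disintegrate $\nu$ with respect to the $r$-marginal of $P+Q$. For almost every $r\in E$, the conditional signed measure is carried by at most $2n$ points and annihilates these $2n$ functions. By Descartes' rule of signs, a nonzero combination of $2n$ distinct powers of $A$ has at most $2n-1$ positive zeros. The evaluation matrix of these functions at any $2n$ distinct points is thus nonsingular, and the conditional measure is zero. Hence $\nu$ vanishes on $\{r\in E\}$, contradicting the choice of $\rho$. □

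***Proof of Proposition 4***

Let $M_k^P$ and $M_k^Q$ be the measures (5) for $P$ and $Q$. We claim that, for every $s>0$, the restriction of $Q$ to $\{r<s\}$ is carried by finitely many rates. This is true for small $s$, when the restriction is zero.

Suppose that it is true for $s$. By **Lemma 1**, for Borel sets $B\subset(0,2s)$,

$$M_1^Q(B)=\sum_{k\ge1}M_k^P(B/k)-\sum_{k\ge2}M_k^Q(B/k).$$

The right-hand side is a finitely supported measure on $(0,2s)$, because $B/k\subset(0,s)$ for $k\ge2$. Since $KA>0$ and $Q\ge0$, the measure $M_1^Q$ has the same null sets as the $r$-marginal of $Q$. The claim therefore holds for $2s$, and hence for every $s$.

As $Q$ has compact support, **Lemma 3** applies to $P-Q$. □

***Proof of Proposition 5***

Let $\bar K$ be the common mean, and put $a_k^{(i)}=\int KA^k\,d\kappa_i$. Since $0<A<1/2$, the sequence $ka_k^{(i)}$ is positive and decreasing. Also,

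$$\sum_{k\ge1}(-1)^{k-1}a_k^{(i)}=\int\frac{KA}{1+A}\,d\kappa_i=\bar K-x.$$

For $i=1,2$, define

$$w_i(dr)=\frac{1}{\bar K-x}\sum_{1\le k\le r}(-1)^{k-1}k\,a_k^{(3-i)}\,\frac{dr}{r^2},\qquad r\ge1.$$

The alternating sums are non-negative. The measure $kr^{-2}\mathbf 1_{\{r\ge k\}}dr$ is the image of the probability measure $r^{-2}\mathbf 1_{\{r\ge1\}}dr$ under multiplication by $k$. Hence each $w_i$ is a probability measure. For $t\ge0$, absolute convergence shows that the mean curve of $w_1\otimes\kappa_1$ is

$$\bar K-\frac1{\bar K-x}\sum_{j,k\ge1}(-1)^{j+k}a_j^{(1)}a_k^{(2)}\int_1^\infty e^{-jkrt}\,\frac{dr}{r^2}.$$

This expression is unchanged when the labels $1$ and $2$ are exchanged. □

***Proof of Proposition 6***

The set $\mathcal C$ is weakly compact, being a continuous image of the compact set of mixing weights and marginals. The loss (7) is continuous in $Q$, so minimizers exist.

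We use the uniform strong law of large numbers [15, Theorem 2]. If a function is measurable in the observation, continuous in a parameter ranging over a compact set, and dominated by an integrable function, then its sample averages converge almost surely and uniformly in the parameter. That theorem is stated for Euclidean parameters, but in the present case the conclusion also follows directly. The curves $\bar X^Q$, $Q\in\mathcal C$, form a compact subset of $C[0,T]$ and the $Y_i$ are bounded, so it suffices to apply the ordinary strong law on finite nets.

Since $\mathbb E[Y_1\mid t_1]=\bar X_{t_1}^P$, the uniform limit of $\mathcal L_n(Q)$ is

$$\mathbb E\bigl(Y_1-\bar X_{t_1}^P\bigr)^2+\mathbb E\bigl(\bar X_{t_1}^P-\bar X_{t_1}^Q\bigr)^2.$$

Any minimizer of this limit has the same mean curve as $P$ on the support of the law of $t_1$, which is infinite. Since $\mathcal C\subset\mathcal A$, **Proposition 2** shows that the minimizer is $P$. Compactness then gives $P_n\to P$.

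The functions $e^{-vX_t}$ and $X_te^{-vX_t}$, with $0\le t\le T$ and $0\le v\le\alpha^2/(4\mu\gamma)$, form a compact subset of $C(D)$. Their integrals against $P_n$ therefore converge uniformly. The integrals of $e^{-vX_t}$ are bounded away from zero, which gives the uniform convergence of (3) and of its derivative in $z$.

Finally, $-\alpha^2\max_DK/(4\gamma^2)\le\partial_zH_Q\le0$ for every $Q\in\mathcal C$. Under the stability condition, one step of the scheme is therefore monotone. It also commutes with the addition of constants, so it is non-expansive in the maximum norm. Replacing $H_P$ by $H_{P_n}$ changes one step by at most $\Delta t\sup|H_{P_n}-H_P|$. Summing over the time steps proves the last assertion. □
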